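# Two variable Term Modal Logic over rigid networks of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padmanabha and Ramanujam proved that two variable term modal logic is decidable when the agents form a bare set. We determine how much structure on the agents this result tolerates. Let the agents carry finitely many rigid unary and binary relations, forming a finite or countably infinite network from a fixed hereditary class. We show that satisfiability is decidable if and only if the networks, after identifying twins, split into blocks of bounded size whose mutual relations are determined by a bounded colouring. The boundary is the same for increasing and for constant agent models. Beyond it, undecidability holds at modal depth one and without equality. With equality, the logic of a hereditary class of graphs is decidable exactly when the class grows more slowly than the Bell numbers.

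## 1 Introduction

Term modal logic ($\mathsf{TML}$), due to Fitting, Thalmann and Voronkov [7], indexes modalities by variables that can be quantified. It is meant for systems in which the number of agents is not known in advance. Such agents are usually related to one another: clients are attached to servers, processes have ordered identifiers, and players belong to teams. These relations are *rigid* when they are the same at every state.

Some typical requirements, written with two variables, are the following.

- Every server has a move after which all its clients are served.
  $\forall x\,\big(\exists y\,\mathit{Client}(x,y)\supset\Diamond_x\forall y\,(\mathit{Client}(x,y)\supset \mathit{Served}(y))\big)$
- After any move of a process, some process with a smaller identifier holds the token.
  $\forall x\,\Box_x\exists y\,(y<x\land \mathit{Token}(y))$
- Whoever moves, every team still has a leader.
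  $\forall x\,\Box_x\forall x\exists y\,(\mathit{Team}(x,y)\land \mathit{Leader}(y))$

Padmanabha and Ramanujam [18] showed that the two variable fragment $\mathsf{TML}^2$, without constants or equality, is decidable. Two variable first order modal logic, in contrast, is undecidable [11]. The journal version [19] shows that one constant destroys decidability and that equality destroys the finite model property. Their decidability theorem does not cover rigid binary relations. The formula $\forall x\forall y\,(P(x,y)\supset\Box_xP(x,y))$ preserves only pairs that involve the moving agent, and the formula preserving all pairs uses a third variable.

We therefore ask over which networks of agents $\mathsf{TML}^2$ remains decidable. Nearby results do not settle this. Two variable first order logic ($\mathsf{FO}^2$) stays decidable with a linear order [17] or with two equivalence relations [10]. Decidability results for monodic fragments [1, 22] allow only one free variable under a modality. Term modal logics of social networks are shown decidable in [16] for a fixed finite number of agents.

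In this paper we answer the question for every hereditary class of countable networks with finitely many unary and binary relations. As in [18], the accessibility relations are unrestricted.

> Satisfiability of $\mathsf{TML}^2$ over a hereditary class is decidable if and only if the class is *cellular up to twins* (Theorem 20).

Twins are agents that the rigid relations cannot tell apart. A class is cellular if its networks consist of blocks of bounded size, with the relations between blocks determined by a bounded colouring. The lower bound (Theorem 9) holds for every class that is not cellular up to twins, hereditary or not, and it needs only modal depth one.

The setting of [18] is the case of no rigid relations, and equality is just one more rigid relation. Of the three settings above, ordered identifiers give an undecidable logic. Teams, and networks in which each client has one server, give logics that are decidable without equality and undecidable with it.

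The dividing line is a familiar one in model theory and combinatorics. Cellular structures go back to Schmerl [21]. They have been characterized by Braunfeld and Laskowski [4], and they govern a jump in the growth rates of hereditary classes [2, 13]. Our Lemma 5 is a finitary form, for binary signatures, of results of Laskowski and Terry [12, 13] and of [4].

Our contribution is to show that this line is also the limit of decidability for $\mathsf{TML}^2$. For the lower bound, we turn each obstruction to cellularity into a simulation of counter machines. For the upper bound, the bounded agent property of [18] is unavailable (Corollary 10). We use finite descriptions of infinite models in its place.

## 2 Syntax and semantics over networks

Fix a finite set $\sigma$ of unary and binary predicate symbols, called *rigid*. There are also countably many non-rigid predicate symbols of each arity.

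**Definition 1 (Syntax).** The formulas of $\mathsf{TML}^2$ are given by
$$\varphi::=P(\bar z)\mid\neg\varphi\mid\varphi\land\varphi\mid\exists z\,\varphi\mid\Diamond_z\varphi ,$$
where all variables are among $x,y$. There are no constants, no function symbols and no built-in equality. The other connectives, $\forall$ and $\Box_z$ are abbreviations.

A *network* $\mathbb A$ is a non-empty, finite or countably infinite $\sigma$-structure. The elements of its domain $A$ are *agents*.

**Definition 2 (Models).** An *increasing agent model over* $\mathbb A$ consists of:

- a non-empty countable set $W$ of worlds;
- a non-empty set $\delta(w)\subseteq A$ for each world $w$;
- a relation $R\subseteq W\times A\times W$ such that $(w,a,v)\in R$ implies $a\in\delta(w)\subseteq\delta(v)$;
- for each $w$, a first order structure on $\delta(w)$ whose rigid predicates are the restrictions of those of $\mathbb A$.

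It is a *constant agent model* if $\delta(w)=A$ for all $w$. Quantifiers at $w$ range over $\delta(w)$. If $z$ is assigned $a$, then $\Diamond_z\varphi$ holds at $w$ when $\varphi$ holds, under the same assignment, at some $v$ with $(w,a,v)\in R$.

For a class $\mathcal C$ of networks, $\mathsf{Sat}_{\rm inc}(\mathcal C)$ is the set of sentences true at some world of an increasing agent model over a member of $\mathcal C$. The set $\mathsf{Sat}_{\rm con}(\mathcal C)$ is defined likewise with constant agent models. The class is fixed and is not part of the input.

We call $\mathcal C$ *hereditary* if it is closed under isomorphism and a network belongs to $\mathcal C$ exactly when all its finite induced substructures do.

The *link* $\mathrm{lk}(a,b)$ is the set of rigid atoms in $x,y$ that are true of $(a,b)$. It determines the converse link $\mathrm{lk}(b,a)$. Let $s$ be the number of possible links. An agent $z$ *separates* $a$ from $b$ if $\mathrm{lk}(a,z)\ne\mathrm{lk}(b,z)$. For $Z\subseteq A$, write $a\sim_Zb$ if no element of $Z$ separates $a$ from $b$.

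**Definition 3 (Twins and cellularity).**

- Agents $a,b$ are *twins* if $a\sim_Ab$. The *skeleton* of $\mathbb A$ is the substructure obtained by keeping one agent from each class of twins.
- A network is *$k$-cellular* if it has a partition into blocks of size at most $k$, a colouring $\lambda:A\to[k]$ and a function $t$ such that $\mathrm{lk}(a,b)=t(\lambda a,\lambda b)$ whenever $a,b$ lie in different blocks.
- A class is *cellular up to twins* if, for some $k$, the skeletons of all its members are $k$-cellular.

To allow equality in formulas, we add the identity relation to the networks and write $\mathbb A^=$ and $\mathcal C^=$. Distinct agents of $\mathbb A^=$ are never twins, and $\mathbb A^=$ is $k$-cellular exactly when $\mathbb A$ is. If $\mathcal C$ is hereditary then so is $\mathcal C^=$.

## 3 Undecidable classes

We first find two obstructions to cellularity. We then describe a family of three variable sentences that $\mathsf{TML}^2$ can simulate, and use it to run a counter machine on either obstruction.

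### 3.1 Arrays and chains

**Definition 4 (Obstructions).**

- An *$m$-array* is a set $Z$ of agents such that $\sim_Z$ has at least $m$ classes of size at least $m$ (cf. [12]).
- A *$(k,\ell)$-chain* consists of distinct agents $p_0,\dots,p_{\ell-1}$, a colouring $\lambda$ of them with values in $[k]$, and a function $t$ from $[k]^2$ to links, such that for $i\neq j$,
$$\mathrm{lk}(p_i,p_j)\ne t(\lambda p_i,\lambda p_j)\iff|i-j|=1 .$$

**Lemma 5.** *For every $m$ there is a $k$ with the following property. For every $\ell\ge2$ there is a $k'$ such that every network with no $m$-array and no $(k,\ell)$-chain is $k'$-cellular.*

*Proof.* Put $L_j=ms^{m-j}$. We build sets $Z_j$ with $|Z_j|\le j$, starting from $Z_0=\emptyset$. Call a class of $\sim_{Z_j}$ *big* if it has at least $L_j$ elements.

Adding an agent to $Z_j$ splits each big class into at most $s$ parts, one of which has size at least $L_{j+1}$. If some agent produces two such parts in one big class, add it to obtain $Z_{j+1}$. Then $\sim_{Z_j}$ always has at least $j$ big classes. As there is no $m$-array, the process stops at some $j<m$.

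At this stage, for each agent $a$ and big class $C$, exactly one link $t_a(C)$ equals $\mathrm{lk}(a,b)$ for at least $L_{j+1}$ agents $b\in C$. Let the colour $\lambda a$ consist of the class of $a$ and the function $t_a$. There are at most $k=s^m s^{s^m}$ colours. Put $t(\lambda a,\lambda b)=t_a(C)$ if $b$ lies in a big class $C$, and choose $t$ arbitrarily elsewhere.

Call $b$ an *exception for* $a$ if $b=a$ or $\mathrm{lk}(a,b)\ne t(\lambda a,\lambda b)$. Each class contains fewer than $L_j$ exceptions of the second kind. So each agent has at most $r=1+s^mL_0$ exceptions.

Let $X$ be the set of agents whose colour occurs at most $2r$ times, so that $|X|\le2rk$. For two other colours $c,c'$, choose $2r+1$ agents of each. Of the $(2r+1)^2$ resulting pairs, at most $2r(2r+1)$ have one member that is an exception for the other. Any remaining pair shows that $t(c',c)$ is the converse of $t(c,c')$.

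Hence being an exception is a symmetric relation on $A\setminus X$. It defines a graph of degree less than $r$. A shortest path with $\ell$ vertices in this graph would be a $(k,\ell)$-chain, so each component has at most $r^\ell$ vertices.

Take these components and the singletons of $X$ as blocks. Give each element of $X$ a colour of its own. Colour every other agent $a$ by $\lambda a$ and its links to the elements of $X$. The links between different blocks are now determined by boundedly many colours. ∎

The next lemma is a variant of the known Ramsey theorem for matrices with distinct rows (cf. [5]).

**Lemma 6.** *For every $m$ there is an $M$ with the following property. Any set of $M$ pairwise $\sim_Z$-inequivalent agents has a subset $Y$ of size $m$ such that, for each $a\in Y$, two elements of $Z$ suffice to separate $a$ from the rest of $Y$. An infinite set of inequivalent agents has an infinite such subset.*

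*Proof.* Let $X_1$ be the given set. Given $X_i$, choose $z_i\in Z$ separating two of its elements, and partition $X_i$ by the link to $z_i$. Let $X_{i+1}$ be a largest part and choose $a_i\in X_i\setminus X_{i+1}$. Since $|X_{i+1}|\ge|X_i|/s$, this yields a sequence as long as we wish.

By the pigeonhole principle and Ramsey's theorem, we can pass to a subsequence of length $m+1$, or an infinite one, on which
$$\mathrm{lk}(a_j,z_i)=\begin{cases}\alpha&j<i,\\ \beta&j=i,\\ \gamma&j>i,\end{cases}\qquad\text{with }\beta\ne\gamma .$$
For $i\ge2$, the agent $a_i$ is the only member with link $\gamma$ to $z_{i-1}$ and link $\beta$ to $z_i$. Take $Y=\{a_i:i\ge2\}$. ∎

### 3.2 Triangle sentences

In the rest of Section 3, all predicates are unary or binary and no formula uses equality. A *triangle sentence* has the form $\forall x\forall y\forall z\,\theta$, where $\theta$ is quantifier free and every atom containing both $y$ and $z$ is rigid. A *specification* is a finite conjunction of $\mathsf{FO}^2$ sentences and triangle sentences. We often omit outer universal quantifiers.

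**Lemma 7.** *From a specification $\Gamma$ one can compute a $\mathsf{TML}^2$ sentence $\Gamma^*$ of modal depth one such that:*

1. *if a network $\mathbb A$ expands to a model of $\Gamma$, then $\Gamma^*$ is satisfiable in a constant agent model over $\mathbb A$;*
2. *if $\Gamma^*$ holds at a world $w$ of an increasing agent model over any network, then the structure at $w$ satisfies $\Gamma$.*

*Proof.* Merge the triangle sentences into one, with matrix $\theta$. List the atoms in $x,y$ over the vocabulary as $\alpha_i(x,y)$, and take new unary predicates $P_i$. Each atom of $\theta$ that does not contain both $y$ and $z$ has the form $\alpha_i(x,y)$ or $\alpha_i(x,z)$. Replace it by $P_i(y)$ or $P_i(z)$ respectively, obtaining $\theta'(y,z)$. Let $\Gamma^*$ be the $\mathsf{FO}^2$ part of $\Gamma$ together with
$$\forall x\forall y\bigwedge_i\Big(\big(\alpha_i\supset\Box_xP_i(y)\big)\land\big(\neg\alpha_i\supset\Box_x\neg P_i(y)\big)\Big)\ \land\ \forall x\,\Diamond_x\forall x\forall y\,\theta'(x,y).$$

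For (1), put the expansion at the root. Give each agent $a$ one successor, at which $P_i$ is $\{b:\alpha_i(a,b)\}$.

For (2), let $a,b,c\in\delta(w)$, and take an $a$-successor $v$ satisfying $\forall x\forall y\,\theta'$. Then $\theta'(b,c)$ holds at $v$. On $\delta(w)$, the predicate $P_i$ at $v$ agrees with $\alpha_i(a,\cdot)$ at $w$. The rigid atoms also agree. Hence $\theta(a,b,c)$ holds at $w$. ∎

Without equality we cannot count agents, but the next lemma will let us count equivalence classes. Let $B$ be a unary predicate. Let $\zeta$ be a unary predicate or $\top$, identified with the set it defines. A *$\zeta$-class* is a class of the restriction of $\sim_\zeta$ to $B$.

**Lemma 8.** *Let $E$ be a binary predicate or the converse of one. There is a specification $\mathrm{Class}_\zeta(E)$, with auxiliary predicates of its own, such that:*

1. *in each of its models, every non-empty set $E(a,\cdot)$ is a $\zeta$-class;*
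2. *a structure expands to a model of it if $\zeta\ne\emptyset$ and every non-empty $E(a,\cdot)$ is a $\zeta$-class that four elements of $\zeta$ suffice to separate from the rest of $B$.*

*Proof.* Take new binary predicates $\Lambda_\beta$ for the links $\beta$, and $X_j,Y_j$ for $1\le j\le4$. Put
$$\mathrm{Agree}(x,y,z):=\bigvee_\beta\big(\Lambda_\beta(x,z)\land\mathrm{lk}(y,z)=\beta\big),$$
where $\mathrm{lk}(y,z)=\beta$ abbreviates a conjunction of rigid literals. The specification says that each pair satisfies exactly one $\Lambda_\beta$, and that:

- $E(x,y)\supset B(y)$, and $E(x,y)\land\zeta(z)\supset\mathrm{Agree}(x,y,z)$;
- for each $j$, $\forall x\exists y\,(X_j(x,y)\land\zeta(y))$, and $Y_j(x,y)\land X_j(x,z)\supset\neg\mathrm{Agree}(x,y,z)$;
- $\exists y\,E(x,y)\supset\forall y\,\big(B(y)\supset E(x,y)\lor\bigvee_jY_j(x,y)\big)$.

In a model, a non-empty $E(a,\cdot)$ consists of exactly those $b\in B$ that satisfy $\mathrm{Agree}(a,b,z)$ for all $z\in\zeta$. This set is a $\zeta$-class.

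For (2), suppose $b\in E(a,\cdot)$. Let $\Lambda_\beta(a,z)$ hold when $\mathrm{lk}(b,z)=\beta$. Let $X_j(a,\cdot)=\{z_j\}$, where $z_1,\dots,z_4$ are the separating elements. Let $Y_j(a,\cdot)$ be the set of agents that $z_j$ separates from $b$. If $E(a,\cdot)$ is empty, take $Y_j(a,\cdot)=\emptyset$ and $X_j(a,\cdot)=\zeta$, and choose one $\Lambda_\beta$ arbitrarily for each pair $(a,z)$. ∎

### 3.3 Encoding counter machines

A two counter machine starts in state $q_0$ with both counters zero. It has halting states $q_+$ (accept) and $q_-$ (reject). Every other state carries one instruction of the following kinds.

- $\mathrm{inc}(i,q')$: increment counter $i$ and go to $q'$.
- $\mathrm{test}(i,q',q'')$: if counter $i$ is zero go to $q'$; otherwise decrement it and go to $q''$.

These machines simulate Turing machines [14]. Consequently no decidable set contains all accepting machines and no rejecting machine.

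**Theorem 9.** *Let $\mathcal C$ be any class of networks that is not cellular up to twins. Then $\mathsf{Sat}_{\rm inc}(\mathcal C)$ and $\mathsf{Sat}_{\rm con}(\mathcal C)$ are undecidable, even for sentences of modal depth one.*

*Proof.* From a machine we compute a specification $\Gamma$ with two properties. If the machine accepts, some member of $\mathcal C$ expands to a model of $\Gamma$. If it rejects, $\Gamma$ has no model at all. By Lemma 7 this proves the theorem.

By Lemma 5, applied to the skeletons of the members of $\mathcal C$, one of the following two cases holds.

**Case 1: for some $k$, the skeletons contain $(k,\ell)$-chains for all $\ell$.**

There are finitely many possible functions $t$, so one of them serves for all $\ell$. Use unary predicates $P_{c,e}$ with $c\in[k]$ and $e\in\mathbb Z_3$, and put
$$\mathrm{Succ}(x,y):=\bigvee_{c,c',e}\big(P_{c,e}(x)\land P_{c',e+1}(y)\land\mathrm{lk}(x,y)\ne t(c,c')\big).$$
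We follow the classical encoding of configurations by atoms (see [3]). Take a unary predicate $O$ and a binary predicate $Q_q$ for each state. The specification contains $\exists x\,(O(x)\land Q_{q_0}(x,x))$ and $\neg Q_{q_-}(x,y)$. For a state $q$ with instruction $\mathrm{inc}(2,q')$ it contains
$$Q_q(x,y)\supset\exists x\,\mathrm{Succ}(y,x),\qquad Q_q(x,y)\land\mathrm{Succ}(y,z)\supset Q_{q'}(x,z).$$
For $\mathrm{test}(2,q',q'')$ it contains
$$Q_q(x,y)\land O(y)\supset Q_{q'}(x,y),\qquad Q_q(x,y)\land\mathrm{Succ}(z,y)\supset Q_{q''}(x,z).$$
For counter 1, reverse the arguments of the $Q$-atoms.

Given a model, choose a maximal $\mathrm{Succ}$-walk $p_0,p_1,\dots$ starting at a witness of the first sentence. By induction along the run, for each configuration $(q,c_1,c_2)$ the elements $p_{c_1},p_{c_2}$ exist and satisfy $Q_q(p_{c_1},p_{c_2})$. So the machine does not reject.

If the machine accepts, take a chain longer than all counter values of the run. Put $p_i$ into $P_{\lambda p_i,\,i\bmod3}$, and put nothing else into these predicates. Then $\mathrm{Succ}$ is exactly the successor relation of the chain. Let $O=\{p_0\}$, and let the $Q_q$ record the configurations of the run. This satisfies $\Gamma$.

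**Case 2: the skeletons contain $m$-arrays for all $m$.**

Take unary predicates $B$ and $Z$. Call the $Z$-classes *groups* and the $\top$-classes *units*. Each group is a union of units. We store one configuration in each group, as Pratt-Hartmann [20] does with equivalence classes in the presence of counting quantifiers. The specification has five parts, with $i$ ranging over $\{1,2\}$.

(a) It contains $\mathrm{Class}_Z$ for each of $G,N,N^{-1}$, and $\mathrm{Class}_\top$ for each of $F,H_i,H_i^{-1}$. It also contains $B(x)\supset G(x,x)\land F(x,x)$.

By Lemma 8, on $B$ the relation $G$ means "same group" and $F$ means "same unit". Every non-empty row or column of $N$ is a group, so $N$ induces a partial injection on groups. Likewise each $H_i$ induces a partial injection on units.

(b) The unary predicates $Q_q$ are unions of groups. The unary predicates $U_i,V_i$ are unions of units. Within a group, $U_i$ and $V_i$ represent counter $i$ before and after a step.

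(c) $H_i\subseteq N$. Every element of $V_i$ has an $H_i$-successor in $U_i$, and every element of $U_i$ has an $H_i$-predecessor in $V_i$.

(d) Some group in $Q_{q_0}$ is disjoint from $U_1\cup U_2$, and $Q_{q_-}$ is empty.

(e) Let the instruction of $q$ act on counter $i$, and let $C\subseteq Q_q$ be a group. Then $C$ has an $N$-successor $C'$, and $U_{3-i}$ and $V_{3-i}$ agree on $C$. Moreover:

- for $\mathrm{inc}(i,q')$, the set $V_i\cap C$ is $U_i\cap C$ with one further unit, and $C'\subseteq Q_{q'}$;
- for $\mathrm{test}(i,q',q'')$, either $U_i\cap C=V_i\cap C=\emptyset$ and $C'\subseteq Q_{q'}$, or $U_i\cap C$ is $V_i\cap C$ with one further unit and $C'\subseteq Q_{q''}$.

Parts (b)–(e) are $\mathsf{FO}^2$ statements. For instance, if $\Delta$ is a union of units, then it has exactly one unit in the group of $x$ when
$$\exists y\,\big(G(x,y)\land\Delta(y)\land\forall x\,(G(y,x)\land\Delta(x)\supset F(y,x))\big).$$

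Consider a model. If $C'$ is the $N$-successor of $C$, then by (a) and (c) the relation $H_i$ is a bijection between the units of $V_i\cap C$ and those of $U_i\cap C'$. By induction, for each configuration $(q,c_1,c_2)$ of the run, some group in $Q_q$ has exactly $c_i$ units in $U_i$ for $i=1,2$. So the machine does not reject.

Suppose that the machine accepts after $T$ steps. Take a sufficiently large array $Z$ in the skeleton of some $\mathbb A\in\mathcal C$. Apply Lemma 6 to representatives of its large classes. This gives $T+1$ classes, each separated from the others by two elements of $Z$.

The agents in each of these classes are pairwise non-twins. So Lemma 6, now with parameters from $A$, gives a subset $B_j$ of size $T+1$ in the $j$-th class, for $0\le j\le T$. Put $B=\bigcup_jB_j$. The groups are the sets $B_j$ and the units are singletons. Each unit is separated from the rest of $B$ by four agents.

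Let $G$ mean "same group", let $F$ be the identity on $B$, and let $N=\bigcup_{j<T}B_j\times B_{j+1}$. If the $j$-th configuration is $(q,c_1(j),c_2(j))$, put $B_j$ into $Q_q$. Order each $B_j$. Put its first $c_i(j)$ elements into $U_i$ and, for $j<T$, its first $c_i(j+1)$ elements into $V_i$. Let $H_i$ match $V_i\cap B_j$ with $U_i\cap B_{j+1}$. Then (b)–(e) hold, and Lemma 8(2) provides (a). ∎

The same tool extends the failure of the finite model property, shown for equality in [19], to every network with infinitely many classes of twins.

**Corollary 10.** *There is a sentence of modal depth one that is satisfiable in a constant agent model over every network with an infinite skeleton, but in no model over a finite network.*

*Proof.* Apply Lemma 7 to the conjunction of $\mathrm{Class}_\top(H)$, $\mathrm{Class}_\top(H^{-1})$, $B(x)\supset\exists y\,H(x,y)$ and $\exists x\,(B(x)\land\neg\exists y\,H(y,x))$. In a model, $H$ induces a total injection on units that is not surjective, so the model is infinite. Over a network with an infinite skeleton, let $B$ be an infinite set given by Lemma 6, and let $H$ be the successor relation of an enumeration of $B$. ∎

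## 4 Decidable classes

The main task is to show that satisfiability over one particular kind of network is recursively enumerable (r.e.). We begin with a lemma on edge coloured graphs and apply it by induction on modal depth. We then reduce every hereditary class that is cellular up to twins to this case.

Let $\mathbb N_\infty=\mathbb N\cup\{\infty\}$ be the one point compactification of $\mathbb N$. For a finite set $I$, the space $\mathbb N_\infty^I$ is compact, and its elements are finite objects. The *support* of a vector is the set of indices at which it is non-zero. The *image* of $m\in\mathbb N_\infty^I$ under a map $g:I\to J$ is the vector $j\mapsto\sum_{g(i)=j}m(i)$.

Call a set of vectors *effective* if it is closed and r.e. Taking images is continuous and computable. So effective sets are preserved, uniformly in their enumerations, by images, preimages, finite unions and finite intersections. Every condition on the support defines an effective set.

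### 4.1 Blueprints

Let $C$ be a finite set of colours with an involution $c\mapsto\bar c$. Let $C_0\subseteq C$ be a set of *loop colours*, each fixed by the involution.

A *graph* is a non-empty countable set $V$ with a map $\chi:V^2\to C$ such that $\chi(v,u)=\overline{\chi(u,v)}$, and $\chi(u,v)\in C_0$ exactly when $u=v$. If $\chi(u,v)=c$, then $v$ is a *$c$-neighbour* of $u$. The vector $\deg u\in\mathbb N_\infty^C$ counts the neighbours of each colour.

For $S\subseteq\mathbb N_\infty^C$, an *$S$-graph* is a graph with all degrees in $S$. Let $\mathrm{Deg}(S)$ be the set of degrees that occur in $S$-graphs.

We describe such graphs by a finite core and finitely many kinds of repeatable vertices. This is in the spirit of the treatment of counting quantifiers by Grädel, Otto and Rosen [8], but here $S$ is an arbitrary closed set.

**Definition 11 (Blueprint).** A blueprint has a finite graph $F$, its *core*, with a *target* $p_u\ge\deg_Fu$ for each $u\in F$. It also has a finite set of *patterns*. A pattern $g$ consists of a loop colour, a map $\alpha_g:F\to C\setminus C_0$ and a target $p_g\ge\deg_Fg$. Here $\deg_Fg$ counts the loop colour and the colours $\overline{\alpha_g(u)}$ for $u\in F$.

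A core vertex or pattern $v$ *wants* $c$ if $(\deg_Fv)(c)<p_v(c)$. A pattern $g$ is *safe at* $u\in F$ if $p_u(\alpha_g(u))=\infty$. We require the following.

- **(B1)** If $u\in F$ wants $c$, then some pattern $g$ has $\alpha_g(u)=c$ and is safe at all other core vertices.
- **(B2)** If a pattern wants $c$, then $c\notin C_0$, and some pattern that is safe everywhere wants $\bar c$.
- **(B3)** For all patterns $g,g'$, possibly equal, there is a $c$ with $p_g(c)=p_{g'}(\bar c)=\infty$.

**Lemma 12.** *Let $S$ be closed. Then $d\in\mathrm{Deg}(S)$ if and only if $d$ is the target of a core vertex in a blueprint with all targets in $S$. In particular, if $S$ is effective then $\mathrm{Deg}(S)$ is r.e., uniformly in an enumeration of $S$.*

*Proof.* $(\Leftarrow)$ Start with $F$ and add copies of patterns one at a time. Visit every pair of a vertex $v$ and a colour $c$ infinitely often. If the current $c$-degree of $v$ is below its target, add a copy of the pattern given by (B1) when $v\in F$, and by (B2) when $v$ is a copy.

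Join the new vertex to the core as its pattern prescribes. If $v$ is a copy, make the new vertex a $c$-neighbour of $v$. Join it to all other copies by colours from (B3); these are not loop colours, by (B2). No target is ever exceeded, and in the limit every target is reached.

$(\Rightarrow)$ Write $d^{(k)}$ for the result of replacing the entries of $d$ above $k$ by $\infty$.

**Claim.** For every $K$ there is an $L\ge K$ such that each $d\in S$ has some $k\in[K,L]$ with $d^{(k)}\in S$.

Indeed, for $d\in S$ let $k_d\ge K$ bound its finite entries. The set $\{e:e^{(k_d)}=d\}$ is an open neighbourhood of $d$. Finitely many of these sets cover $S$, and we take $L$ to be the largest $k_d$ involved. This proves the claim.

Now let $(V,\chi)$ be an $S$-graph and let $v_0\in V$. We define increasing finite sets $B_i$ and non-decreasing numbers $K_i\ge|B_i|$. Let $B_0=\{v_0\}$, and let $K_0\ge1$ bound the finite entries of $\deg v_0$. Stage $i$ proceeds as follows.

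- Take $L_i$ from the claim for $K_i$. For each $v$, choose $p_v=(\deg v)^{(k)}\in S$ with $k\in[K_i,L_i]$. Put $I_v=\{c:p_v(c)=\infty\}$.
- Say that $u$ is *near* $v$ if $\chi(v,u)\notin I_v$. At most $r=|C|L_i$ vertices are near $v$, and $v$ is one of them.
- Call $v$ *rare* if at most $2r$ vertices $u$ have $I_u=I_v$.
- Let $F_i$ consist of the vertices near some vertex of $B_i$. Let $B_{i+1}$ consist of the rare vertices and the vertices near some vertex of $F_i$.
- Put $K_{i+1}=\max(L_i,|B_{i+1}|)$.

Consider the finite sets
$$\mathcal E_i=\{\chi(u,v):u\ne v,\ u,v\notin B_i\},\qquad \mathcal D_i=\{J\subseteq C:\exists v\,\forall c\in J\ (\deg v)(c)>K_i\}.$$
Both decrease with $i$, so we can fix $i$ with $\mathcal E_i=\mathcal E_{i+1}$ and $\mathcal D_i=\mathcal D_{i+1}$. From now on we use the data of stage $i$, and write $B=B_i$ and $F=F_i$. Call the colours in $\mathcal E_i$ *free* and the vertices outside $B_{i+1}$ *generic*. The free colours are closed under the involution.

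We need the following observation.

$(*)$ *If $v\notin B$ and $p_v(c)$ exceeds the number of $c$-neighbours of $v$ in $F\cup\{v\}$, then $c$ is free.*

If $p_v(c)$ is finite, it is the true degree, so $v$ has a $c$-neighbour outside $F\cup\{v\}$. Otherwise $v$ has more than $|B|\ge1$ neighbours of colour $c$. Then $c$ is not a loop colour, and one of these neighbours lies outside $B$. This proves $(*)$.

The core of the blueprint is $F$, with targets $p_u$. Note that $p_{v_0}=\deg v_0$. We take all patterns that have the loop colour and the target of some generic vertex and want only free colours. There are finitely many of them.

A generic vertex $v$ has a *natural* pattern $g_v$, with $\alpha_{g_v}(u)=\chi(u,v)$. By $(*)$ this is one of our patterns. It is safe everywhere, since $v$ is not near any vertex of $F$.

*Condition (B2).* Let $c$ be free. Since $\mathcal E_i=\mathcal E_{i+1}$, there are distinct generic $v,v'$ with $\chi(v,v')=\bar c$. Then $g_v$ wants $\bar c$.

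*Condition (B3).* Let $v,v'$ be generic. They are not rare, so choose $2r+1$ vertices $u$ with $I_u=I_v$, and $2r+1$ vertices $u'$ with $I_{u'}=I_{v'}$. In at most $2r(2r+1)$ of the pairs $(u,u')$ is one vertex near the other. For any remaining pair, $c=\chi(u,u')$ is as required.

*Condition (B1).* Suppose that $u\in F$ wants $c$. It is enough to find a generic $v$ such that $g_v$ wants $\bar c$ and $\chi(u,v)$ is free. For then we change the value of $\alpha_{g_v}$ at $u$ to $c$. The target is still respected, the only colour that can become wanted is the free colour $\chi(v,u)$, and safety at the other vertices is unaffected.

If $u\notin B$, then $c$ is free by $(*)$. The vertex $v$ found for (B2) works, since $u$ and $v$ are distinct and outside $B$.

If $u\in B$, then all vertices near $u$ lie in $F$, so $c\in I_u$. Now $I_u\in\mathcal D_i=\mathcal D_{i+1}$. Hence some vertex $u'$ has more than $K_{i+1}$ neighbours of every colour in $I_u$. It follows that $I_u\subseteq I_{u'}$ and that $u'$ has a generic $c$-neighbour $v\ne u'$. Put $c'=\chi(u,v)$. As $v$ is generic, $c'\in I_u\subseteq I_{u'}$.

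- If $u'\notin F$, then $g_v$ wants $\bar c$, and $c'$ is free by $(*)$ applied to $u'$. So $v$ works.
- If $u'\in F$, exchange the values of $\alpha_{g_v}$ at $u$ and $u'$. This does not change $\deg_Fg_v$. The resulting pattern has value $c$ at $u$, and it is safe at $u'$ because $c'\in I_{u'}$. It therefore witnesses (B1).

The last assertion of the lemma follows because blueprints are finite objects and (B1)–(B3) are decidable. ∎

### 4.2 Standard networks

**Definition 13 (Standard network).** Fix a finite non-empty set of *sorts*, each declared *thin* or *thick*. The standard network $\mathbb B$ has countably infinitely many *blocks*. Each block has one agent of each thin sort and countably infinitely many agents of each thick sort. The rigid predicates are the sorts and the relation $\equiv$ of lying in the same block.

In this subsection all models are constant agent models over $\mathbb B$, and $A$ is its set of agents.

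Fix a sentence $\varphi$. Let $\tilde\psi$ be the result of exchanging $x$ and $y$ throughout $\psi$. Let $\Phi$ be the least set that contains $\varphi$ and all atoms in $x,y$ over the rigid predicates and those of $\varphi$, and is closed under subformulas and $\psi\mapsto\tilde\psi$. Let $\Phi_h$ consist of its formulas of modal depth at most $h$.

**Definition 14 (Types, rows and profiles).**

- A *type* of level $h$ is a subset of $\Phi_h$ that respects $\neg$ and $\land$. Let $T_h$ be the set of these types.
- A *row* of an agent $a$ is a map $f:A\to T_h$ such that the rigid atoms in $f(b)$ are those true of $(a,b)$.
- The row is *saturated* if, within each block, every value taken at an agent of thick sort is taken infinitely often.
- Its *view* of a block $j$ is the pair $(f(a),\{f(b):b\in j\})$. Its *profile* is the vector counting the blocks with each view.
- A *table* is a map $\mathbf t:A^2\to T_h$ such that each $\mathbf t(a,\cdot)$ is a row of $a$, and $\mathbf t(b,a)=\{\tilde\psi:\psi\in\mathbf t(a,b)\}$.

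Every world has a table of level $h$, which lists the formulas true of each pair. Let $\mathrm{Real}_h$ be the set of profiles of rows in tables of worlds.

Up to isomorphism, our models are the countable models of a recursive two-sorted first order theory with equality. In this theory, "exactly $n$ blocks have the view $v$" and "at least $n$ blocks have the view $v$" are first order properties of a world and an agent. By compactness and the Löwenheim–Skolem theorem, *$\mathrm{Real}_h$ is closed*.

We shall duplicate agents, as in the model extension of [18]. Let $\eta:A\to A$ preserve blocks and sorts, and let every agent of thick sort have infinitely many preimages. The *blow-up* of a table $\mathbf t$ is $(a,b)\mapsto\mathbf t(\eta a,\eta b)$. Its rows are saturated, and it has the same row profiles as $\mathbf t$.

If $\mathbf t$ is the table of a world, then so is its blow-up. To see this, pull back all predicates and all labels of accessibility edges along $\eta$. Truth is preserved by induction on formulas, since $\eta$ is onto and the language has no equality.

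Two saturated rows with the same profile differ by an automorphism of $\mathbb B$ that sends one owner to the other. Indeed, match blocks with equal views, and within them match agents with equal types. The atom $x\equiv y$ identifies the owner's block, and the first component of the views gives the owner's type. We conclude:

$(\dagger)$ *A saturated row of $a$ with profile in $\mathrm{Real}_h$ is the row of $a$ at some world.*

Next we define the set $\mathrm{Loc}_h$ of locally consistent profiles. For $h>0$, call $(\tau,\tau')\in T_h\times T_{h-1}$ *compatible* if the two types have the same rigid atoms and, for all $\Diamond_x\psi\in\Phi_h$, $\psi\in\tau'$ implies $\Diamond_x\psi\in\tau$.

Let $d$ be a non-zero vector indexed by views, and suppose that all views in its support have the same first component $o$. A type *occurs* in $d$ if it belongs to the second component of one of these views. We put $d\in\mathrm{Loc}_h$ if the following hold.

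- **(L1)** An atom is in $o$ if and only if the result of replacing $y$ by $x$ in it is in $o$. Every type occurring in $d$ agrees with $o$ on the atoms without $y$.
- **(L2)** For $\exists y\,\psi\in\Phi_h$ and $\tau$ occurring in $d$, we have $\exists y\,\psi\in\tau$ if and only if some type occurring in $d$ contains $\psi$.
- **(L3)** Let $(o,P)$ be in the support of $d$, let $\tau\in P$, and let $\Diamond_x\psi\in\tau$. Then there are $o'\in T_{h-1}$ and a vector $m$, indexed by sets $Q$ of compatible pairs, such that:
  - the image of $m$ under $Q\mapsto(o,\mathrm{pr}_1Q)$ is $d$;
  - its image under $Q\mapsto(o',\mathrm{pr}_2Q)$ lies in $\mathrm{Real}_{h-1}$;
  - some $Q$ in the support of $m$ contains $(o,o')$;
  - some $Q$ in the support of $m$ with $\mathrm{pr}_1Q=P$ contains a pair $(\tau,\tau')$ with $\psi\in\tau'$, where $\tau'=o'$ if $\tau=o$.

By the closure properties above, $\mathrm{Loc}_0$ is effective, and $\mathrm{Loc}_h$ is effective whenever $\mathrm{Real}_{h-1}$ is.

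**Lemma 15.** *$\mathrm{Real}_h\subseteq\mathrm{Loc}_h$. Conversely, a table whose rows are saturated and have profiles in $\mathrm{Loc}_h$ is the table of a world.*

*Proof.* Consider the row of $a$ at a world $w$. Conditions (L1) and (L2) are immediate. For (L3), take an agent $b$ of type $\tau$ in a block with view $(o,P)$, choosing $b=a$ if $\tau=o$. Take an $a$-successor $w'$ at which $\psi$ holds of $(a,b)$. Let $f,f'$ be the rows of $a$ at $w,w'$, of levels $h$ and $h-1$. Put $o'=f'(a)$, and let $m(Q)$ count the blocks on which $(f,f')$ has range $Q$.

For the converse, let $\mathbf t$ be such a table. Create a world $w$ at which an atom holds of $(a,b)$ exactly when it lies in $\mathbf t(a,b)$. Symmetry of the table and (L1) make this well defined. Tuples with more than two distinct entries may be treated arbitrarily.

Let $f=\mathbf t(a,\cdot)$ and suppose $\Diamond_x\psi\in f(b)$. Apply (L3) to $\tau=f(b)$ and the view of the block of $b$. Assign each set $Q$ to $m(Q)$ blocks on which $f$ has range $\mathrm{pr}_1Q$, so that every block receives one set. Do this so that the block of $b$ receives the set named in the last clause of (L3). The block of $a$ receives a set containing $(o,o')$, since $o$ occurs in no other block.

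Choose $f':A\to T_{h-1}$ so that:

- on each block, $(f,f')$ has the assigned range;
- within a block, each pair taken at an agent of thick sort is taken infinitely often;
- $f'(a)=o'$ and $f'(b)=\tau'$.

For thick sorts this is possible because $f$ is saturated. For a thin sort, each of $\mathrm{pr}_1Q$ and $\mathrm{pr}_2Q$ has exactly one type giving $y$ that sort, so $Q$ has exactly one such pair.

Now $f'$ is a saturated row of $a$ with profile in $\mathrm{Real}_{h-1}$. By $(\dagger)$ it is the row of $a$ at a world of some model. Add a disjoint copy of that model, and make that world an $a$-successor of $w$. Do this for each of the countably many triples $(a,b,\Diamond_x\psi)$.

By induction on the length of $\psi\in\Phi_h$, the formula $\psi$ holds of $(a,b)$ at $w$ if and only if $\psi\in\mathbf t(a,b)$. For $\exists y$ this is (L2). For $\Diamond_x$, one direction is the construction and the other is compatibility. The cases $\exists x$ and $\Diamond_y$ follow by symmetry of the table. ∎

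It remains to determine when rows can be assembled into a table. For this we apply Lemma 12 to a graph whose vertices are the blocks.

**Lemma 16.** *If $\mathrm{Loc}_h$ is effective, then $\mathrm{Real}_h$ is r.e., uniformly in $\varphi$, $h$ and an enumeration of $\mathrm{Loc}_h$.*

*Proof.* A *patch* on blocks $i,j$, possibly equal, is defined like a table, but only on $i\times j$, on $j\times i$, and on the pairs $(a,a)$ with $a\in i\cup j$. Its *summary* is $(\mathcal V,\mathcal V')$. Here $\mathcal V$ is the set of views of $j$ from the agents of $i$, and $\mathcal V'$ is the set of views of $i$ from the agents of $j$. Blowing up a patch preserves its summary.

Let $C$ be the set of summaries of patches. The involution exchanges the two components. The loop colours are the summaries with $i=j$, which are recognized by the atom $x\equiv y$.

The set $C$ is computable. A proposed summary can be described by an $\mathsf{FO}^2$ sentence with equality, using a binary predicate for each type. The sentence requires each of the blocks to have exactly one element of each thin sort and at least one of each thick sort. Any countable model of it blows up to a patch, and $\mathsf{FO}^2$ with equality is decidable [15].

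Say that $e\in\mathbb N_\infty^C$ *supports* $d\in\mathrm{Loc}_h$ *via* $m$ if $m$ is a vector, indexed by the pairs $(c,v)$ with $v$ in the first component of $c$, whose images under the two projections are $e$ and $d$. Let $S$ consist of the vectors $e$ such that:

- $\sum_ce(c)=\infty$;
- for each such pair $(c,v)$ with $e(c)>0$, the vector $e$ supports some $d\in\mathrm{Loc}_h$ via some $m$ with $m(c,v)>0$.

The set $S$ is effective. By Lemma 12 it suffices to prove
$$\mathrm{Real}_h=\{d\in\mathrm{Loc}_h:\text{some }e\in\mathrm{Deg}(S)\text{ supports }d\}.$$

$(\subseteq)$ Given the table of a world, colour each pair of blocks by its summary. For $a\in i$, let $m(c,v)$ count the blocks $j$ with $\chi(i,j)=c$ of which $a$ has the view $v$. Then $\deg i$ supports the profile of $a$ via $m$. Letting $a$ range over $i$ shows that $\deg i\in S$.

$(\supseteq)$ Take an $S$-graph with a vertex $i_0$ whose degree supports $d$. The graph is countably infinite, so we identify its vertices with the blocks. Write $\mathcal V_{ij}$ for the first component of $\chi(i,j)$.

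A *selection* for $i$ assigns to each block $j$ a view in $\mathcal V_{ij}$, in such a way that the vector counting these views lies in $\mathrm{Loc}_h$. Since $\deg i\in S$, for every $j$ and $v\in\mathcal V_{ij}$ there is a selection with value $v$ at $j$. Choose one for each pair $(j,v)$. For $i_0$, also choose one with counting vector $d$.

All views in a selection have the same first component, which determines a sort. Every sort arises in this way. For a thin sort there is just one selection, because each $\mathcal V_{ij}$ has just one view of that sort. We can therefore give each $a\in i$ a chosen selection $r_a$ of its own sort, using each chosen selection of thick sort infinitely often.

For each unordered pair $\{i,j\}$, including $i=j$, take a blown-up patch with summary $\chi(i,j)$. In this patch, each view in $\mathcal V_{ij}$ is held by one agent of $i$ if its sort is thin, and by infinitely many otherwise. The same is true of the assignment $a\mapsto r_a(j)$. So we can permute the agents within $i$ and within $j$, preserving sorts, so that each $a\in i$ has the view $r_a(j)$ and each $b\in j$ has the view $r_b(i)$.

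These patches overlap only on the pairs $(a,a)$, where they all give the common first component of $r_a$. Their union is a table with saturated rows. All its profiles lie in $\mathrm{Loc}_h$, and one of them is $d$. By Lemma 15, $d\in\mathrm{Real}_h$. ∎

**Lemma 17.** *$\mathsf{Sat}_{\rm con}(\{\mathbb B\})$ is decidable for every standard network $\mathbb B$.*

*Proof.* Each $\mathrm{Real}_h$ is closed. By Lemma 16 and induction on $h$ it is therefore effective, uniformly in $\varphi$ and $h$. Let $n$ be the modal depth of $\varphi$. Then $\varphi$ is satisfiable exactly when it belongs to a type occurring in a member of $\mathrm{Real}_n$. So satisfiability is r.e. Unsatisfiability is r.e. by the completeness theorem, applied to the two-sorted theory above. ∎

### 4.3 Hereditary classes

In a standard network, declare some sorts *special* and fix a block $K$. Let $\mathrm{Dom}$ be the set of agents that lie in $K$ or have a non-special sort. A network is *regular* if it is isomorphic to a $\sigma$-structure on such a set $\mathrm{Dom}$ whose predicates are defined by Boolean combinations of sort atoms and $\equiv$.

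**Lemma 18.** *Let $\mathbb A$ be regular. Let $\mathcal C$ be either $\{\mathbb A\}$ or the class of networks embeddable in $\mathbb A$. Then $\mathsf{Sat}_{\rm inc}(\mathcal C)$ and $\mathsf{Sat}_{\rm con}(\mathcal C)$ are decidable.*

*Proof.* We reduce to Lemma 17, marking the live agents by a predicate $E$ as in [18, 22]. Let $\varphi$ have modal depth $n$. Put
$$\mathrm{Always}(\psi):=\bigwedge_{j\le n}(\forall x\Box_x)^j\psi,\qquad\mathrm{Keep}(\alpha):=\mathrm{Always}\big(\forall x\forall y\,(\alpha(y)\supset\Box_x\alpha(y))\big).$$
Treat $K$ and $E$ as new unary predicates. In $\varphi$, replace the $\sigma$-atoms by their definitions and relativize the quantifiers to $E$. Then conjoin:

- $\exists x\forall y\,(K(y)\leftrightarrow x\equiv y)$, $\mathrm{Keep}(K)$ and $\mathrm{Keep}(\neg K)$;
- $\exists x\,E(x)$, $\mathrm{Keep}(E)$ and $\mathrm{Always}(\forall x\,(E(x)\supset\mathrm{Dom}(x)))$;
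- for constant agent models, $\mathrm{Keep}(\neg E)$;
- for constant agent models and $\mathcal C=\{\mathbb A\}$, also $\forall x\,(\mathrm{Dom}(x)\supset E(x))$.

A model of $\varphi$ gives a model of this sentence over $\mathbb B$: enlarge every local domain to all of $\mathbb B$, and let $E$ mark the old one.

Conversely, unravel a model of the new sentence and cut it at depth $n$. Delete each edge whose label is not in $E$ at its source, together with the subtree below it. Restrict each world to $E$. The conjuncts ensure that this is a model of the required kind over a member of $\mathcal C$. By induction on formulas, it satisfies $\varphi$ at the root. ∎

The next proof uses three standard facts about well quasi-orders [6, 9]. Let $\Pi$ be finite. For families of vectors, write $\mu\le\nu$ if there is an injection of indices that sends each member of $\mu$ to a member of $\nu$ that is pointwise at least as large.

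- The finite families over $\mathbb N^\Pi$ are well quasi-ordered by $\le$.
- A downward closed subset of a well quasi-order is a finite union of directed, downward closed sets.
- A downward closed subset of $\mathbb N^\Pi$ is a finite union of sets $\{v:v\le u\}$ with $u\in\mathbb N_\infty^\Pi$.

**Lemma 19.** *If $\mathcal C$ is hereditary and cellular up to twins, then there are finitely many regular networks such that $\mathcal C$ consists of the networks embeddable in one of them.*

*Proof.* Let the skeletons be $k$-cellular. A *kind* is a $\sigma$-structure on $[j]$, for some $j\le k$, with a colouring in $[k]$. A *position* is a kind together with one of its elements. Let $\Pi$ be the finite set of positions.

Fix a function $t$ from $[k]^2$ to links. For a countable family $\mu=(\mu_i)$ over $\mathbb N_\infty^\Pi$, let $\mathbb A_t(\mu)$ have $\mu_i(p)$ agents with label $(i,p)$. Unary predicates are read from $p$. Binary predicates between labels $(i,p)$ and $(i',p')$ are read from the kind if $i=i'$ and $p,p'$ have the same kind. Otherwise they are read from $t$, applied to the two colours.

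Every network with a $k$-cellular skeleton is isomorphic to some $\mathbb A_t(\mu)$. Also, $\mu\le\nu$ gives an embedding of $\mathbb A_t(\mu)$ in $\mathbb A_t(\nu)$.

**Claim.** If $\mu$ has finitely many distinct members, then $\mathbb A_t(\mu)$ is regular or empty.

List once each vector that occurs infinitely often, and list the remaining members with their repetitions. For each list entry $v$ and position $p$, create $v(p)$ thin sorts if $v(p)$ is finite, and one thick sort otherwise. The sorts from the second part of the list are special. Two agents of $\mathrm{Dom}$ represent the same index $i$ when they lie in the same block and their sorts come from the same entry. So all predicates are definable as required, which proves the claim.

The finite families $\mu$ over $\mathbb N^\Pi$ for which $\mathbb A_t(\mu)$ is empty or in $\mathcal C$ form a downward closed set. Split it into finitely many directed, downward closed sets, and let $J$ be one of them. We describe $J$ by a single family, as in [6].

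Let $U$ be the set of vectors $v$ such that, for every $n$, the family of $n$ copies of $v$ is in $J$. It is downward closed, so it consists of the vectors below one of finitely many $u_1,\dots,u_a\in\mathbb N_\infty^\Pi$. The complement of $U$ has finitely many minimal elements. Hence the families in $J$ have a bounded number of members outside $U$.

Take a cofinal chain $\mu^1\le\mu^2\le\cdots$ in $J$. Its injections send members outside $U$ to members outside $U$. So the number of such members is eventually constant, and they form increasing sequences with limits $w_1,\dots,w_b\in\mathbb N_\infty^\Pi$. Let $\mu^*$ consist of $w_1,\dots,w_b$ and infinitely many copies of each $u_j$.

Every member of $J$ is below $\mu^*$. Conversely, let $\nu\le\mu^*$ be a family of $n$ vectors in $\mathbb N^\Pi$. The part $\nu'$ that is sent to the $w_j$ lies below some member of the chain, and the other members of $\nu$ lie in $U$. By directedness, some member of $J$ is above $\nu'$ and also above $n$ copies of each of those other members. Embed $\nu'$ in it first, and then the other members one at a time. This shows that $\nu\in J$.

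Letting $t$ and $J$ vary, we obtain finitely many regular networks $\mathbb A_t(\mu^*)$ whose finite substructures are, up to isomorphism, exactly the finite members of $\mathcal C$. By heredity, every network embeddable in one of them belongs to $\mathcal C$.

Conversely, any $\mathbb A\in\mathcal C$ is the union of a chain of finite substructures. So all its finite substructures embed in the same one of these regular networks. That network is definable in a structure $(\mathbb B,K)$, which is the only countable model of its first order theory. By compactness and the Löwenheim–Skolem theorem, $\mathbb A$ itself embeds in it. ∎

**Theorem 20.** *Let $\mathcal C$ be a hereditary class of networks over a finite signature of unary and binary predicates. The following are equivalent:*

1. *$\mathcal C$ is cellular up to twins;*
2. *$\mathsf{Sat}_{\rm inc}(\mathcal C)$ is decidable;*
3. *$\mathsf{Sat}_{\rm con}(\mathcal C)$ is decidable.*

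*The same holds if (2) and (3) are restricted to sentences of modal depth at most one.*

*Proof.* If (1) holds, Lemmas 18 and 19 express both problems as finite unions of decidable sets. If it fails, apply Theorem 9. ∎

With equality, the classification extends to individual networks, and it can also be read off from growth rates. The *speed* of $\mathcal C$ is the number $|\mathcal C_n|$ of its members with domain $[n]$.

**Corollary 21.** *Consider $\mathsf{TML}^2$ with equality, in either increasing or constant agent models.*

1. *Satisfiability over a single network is decidable if and only if the network is $k$-cellular for some $k$.*
2. *Satisfiability over a hereditary class $\mathcal C$ is decidable if and only if $|\mathcal C_n|\le n^{(1-\varepsilon)n}$ for some $\varepsilon>0$ and all large $n$.*
3. *Satisfiability over a hereditary class of simple graphs is decidable if and only if its speed is eventually smaller than the Bell numbers.*

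*Proof.* (1) A $k$-cellular network $\mathbb A^=$ has the form $\mathbb A_t(\mu)$ with all vectors in $\{0,1\}^\Pi$. It is regular by the claim in Lemma 19, so Lemma 18 applies. The converse is Theorem 9.

(2) This is Theorem 20 for $\mathcal C^=$, combined with the known jump in speeds [2, 13]. We recall the count.

Suppose that all members are $k$-cellular. A member on $[n]$ is determined by $t$, a position for each agent, and the partition into blocks. There are at least $n/k$ blocks. Choosing their least elements and attaching the other agents gives at most $2^nn^{(1-1/k)n}$ partitions. This yields the bound.

Otherwise Lemma 5 gives arbitrarily long chains for a fixed $k$, or arbitrarily large arrays. The labellings of a $(k,n)$-chain give at least $n!/(2k^n)$ members, since the structure and the colouring determine the order up to reversal. In a $2n$-array, take $m=\lceil n/\log n\rceil$ large classes, and greedily choose fewer than $m$ agents that separate them. Fix the labels of these agents, and distribute the other labels freely among the classes. This gives at least $m^{n-m}$ members. Both bounds are $n^{(1-o(1))n}$.

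(3) By [2], the speed of a hereditary graph class is either at most $n^{(1-1/k+o(1))n}$ for some $k$, or eventually at least the $n$-th Bell number. The latter is $n^{(1-o(1))n}$, so (2) applies. ∎

### 4.4 Examples

| Networks | Without equality | With equality |
|---|---|---|
| Graphs with components of a fixed bounded size | decidable | decidable |
| Star forests (servers and their clients) | decidable | undecidable |
| One equivalence relation (teams) | decidable | undecidable |
| Disjoint unions of loopless cliques | undecidable | undecidable |
| Two nested equivalence relations | undecidable | undecidable |
| Linear orders | undecidable | undecidable |
| Graphs of degree at most two | undecidable | undecidable |

In the first row, the components serve as blocks. The leaves of a star are twins, so the skeleton of a star forest has components of size at most two. The skeleton of an equivalence relation is an identity relation, which is $1$-cellular. Equality destroys these twins, and then $m$ large stars or teams give an $m$-array.

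Removing the loops from an equivalence relation also destroys the twins within a class. So this small change of vocabulary already crosses the boundary. With two nested equivalences, the finer one may be the identity. A long linear order has no twins and contains a large array. A long path has no twins and is a chain with one colour.

## 5 Discussion

We have located the limit of the decidability theorem of [18] for rigid unary and binary relations drawn from a hereditary class. On the undecidable side the reduction is robust. It uses one layer of modalities, and it applies to arbitrary classes, including classes of finite networks only.

On the decidable side, two restrictions remain. Our procedure runs two enumerations in parallel and gives no complexity bound. It also relies on infinite networks being admitted, so it does not classify satisfiability over the finite members of a hereditary class. We have not classified individual networks in the absence of equality either; there the sizes of the classes of twins may play a role.

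Finally, the accessibility relations here are arbitrary. For epistemic applications one would like to know whether the same boundary appears when the relation of each agent is an equivalence.
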